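# Pricing against a Strategic Buyer when Purchases Change the Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated contextual posted-price auctions with one strategic buyer, who has a fixed linear valuation in $d$ dimensions and discount rate $\gamma$. Known regret bounds assume that he expects the same future goods whatever he does. We ask what the optimal regret is when his decisions can affect which goods come next. For $d\ge2$ and large horizons $T$, the answer is $\Theta(d\log^2T/\log(1/\gamma))$. For deterministic algorithms, regret $\Omega(\log^2T)$ is forced even by a single deterministic environment known to both parties. A very weak effect already suffices: if the buyer believes that he can shift the law of future contexts by at most $T^{-\alpha}$, the minimax regret is $\Theta(\log^2T)$ for $\alpha<1$ and $\Theta(\log\log T)$ for $\alpha>1$.

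## 1. Introduction

In online advertising, a sale changes what there is to sell. A user who has just seen an ad may click on it, tire of it, or leave the site, and each outcome alters the impressions offered next. Advertisers have good reason to plan for this (Bompaire et al., 2021; Heymann et al., 2023).

The standard model of contextual pricing against a strategic buyer (Amin et al., 2014) omits this effect. In that model, Zhiyanov & Drutsa (2020) obtained regret $O(\log^2T)$ for every context sequence and every belief of the buyer. Their bisection algorithm suspends sales after each learning step. The length of the suspension depends on the *diameter* of the knowledge set, although the step concerns only its *width* in one direction. This looks wasteful next to the lower bound of $\Omega(\log\log T)$. It has a side benefit, however: their two localization propositions stay valid if the buyer thinks that a lie will steer future contexts in the most profitable direction.

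This suggests our question: *what does it cost the seller to face a buyer whose decisions can change the contexts?*

We show that the cost is of order $\log^2T$, and we also determine its dependence on $d$ and $\gamma$ (Theorems 1 and 2). The lower bounds are our main contribution. To our knowledge, they are the first in this line of work on linear valuations that grow faster than $\log\log T$. They are caused by the reaction of the contexts, since the rate falls to $\log\log T$ once the buyer's influence is polynomially smaller than $1/T$.

The first lower bound uses an environment that postpones the reward for a lie through a geometric sequence of contexts. Every constant number of bits then costs the seller $\Omega(\log T)$ lost sales. The matching algorithm prices at the centroid of an exponentially tilted density. It needs no penalization after acceptances, even though the buyer may overpay.

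## 2. Setup of Auctions with Reactive Contexts

In each round $t=1,\dots,T$, both parties observe a context
$$x_t\in\mathbb X:=\{x\in\mathbb R_+^d:\|x\|_1\le1\}.$$
The seller posts a price $p_t\ge0$, and the buyer accepts it ($a_t=1$) or rejects it ($a_t=0$). His valuation is $v_t=\langle x_t,\theta^*\rangle\in[0,1]$ for a private $\theta^*\in[0,1]^d$. The context $0$ is a worthless good. Section 9 treats contexts of unit Euclidean norm.

A *history* lists the contexts, prices and decisions so far. The seller commits in advance to a public algorithm $\mathcal A$, which chooses each price from the history, possibly at random. A *context rule* maps each history of completed rounds to a distribution of the next context.

The contexts are generated by a rule $E$, and the buyer believes that they follow a rule $D$. After seeing $p_t$, he takes the first decision of a strategy that maximizes
$$\mathbb E_D\Big[\sum_{s\ge t}\gamma^{s-t}a_s(v_s-p_s)\Big],$$
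where $\gamma\in(0,1)$ is known to the seller. Our results hold for every tie-breaking rule. The *strategic regret* is measured on the goods that actually arrive:
$$\mathtt{SReg}(\mathcal A,\theta^*,D,E):=\mathbb E\sum_{t=1}^T(v_t-a_tp_t).$$

**Definition 1.** A rule has *influence at most $\varepsilon$* if, for every history ending with a price $p_t$, there is a distribution $Q$ on $\mathbb X^{T-t}$ with the following property. Whatever strategies produce $a_t$ and the later prices and decisions, the law of $(x_{t+1},\dots,x_T)$ is within total variation distance $\varepsilon$ of $Q$.

The beliefs allowed by Zhiyanov & Drutsa (2020) have influence $0$, and every rule has influence at most $1$. Like them, we take the worst case over the belief and the actual contexts separately:
$$R_\varepsilon(T):=\inf_{\mathcal A}\ \sup_{\theta^*,\,E}\ \sup_{D\text{ of influence}\le\varepsilon}\mathtt{SReg}(\mathcal A,\theta^*,D,E).$$
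We also study correct beliefs, $D=E$.

## 3. Related Work and Background

**Related work.** Against a myopic buyer, the optimal regret without contexts is $\Theta(\log\log T)$ (Kleinberg & Leighton, 2003). Liu et al. (2021) obtain $O(d\log\log T+d\log d)$ with adaptively chosen contexts, so reactive contexts alone are harmless.

Against a strategic buyer without contexts, Amin et al. (2013) proved the lower bound $\Omega(1/(1-\gamma))$, and Drutsa (2017) attained $O(\log\log T)$. Zuo (2026) removes the dependence on $T$ by replacing posted prices with menus. The contextual results of Amin et al. (2014), Golrezaei et al. (2019) and Zhiyanov & Drutsa (2020) concern beliefs of influence $0$. The last paper is closest to ours, and its bound is cubic in $d$.

Zou et al. (2026) study contextual pricing with purchase-driven states, but their successive customers are myopic. Heymann et al. (2023) optimize for a bidder whose purchases affect his later values, with no learning by the seller. Corruption-robust pricing (Gupta et al., 2025; Castiglioni & Stradi, 2026) charges for the number of false answers, on which our model places no limit.

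**Background on the techniques.** Penalization after a rejection comes from Mohri & Munoz (2014) and Drutsa (2017). The exponential weights in Algorithm 1 follow the logarithmic market scoring rule of Hanson (2003). Paes Leme et al. (2022) used centroids of log-concave densities in contextual search. Algorithm 2 combines three known tools: delayed feedback (Haghtalab et al., 2022), low-quantile cuts at doubly exponential scales (Liu et al., 2021), and a separate learner for each scale (Auer, 2002).

## 4. Auxiliary definitions and statements

For a compact set $S$, let $\mathrm{width}(S,x):=\max_{\theta\in S}\langle x,\theta\rangle-\min_{\theta\in S}\langle x,\theta\rangle$. For $\delta\le1$, let
$$B(\delta):=\{\theta\in[0,1]^d:\|\theta-\theta^*\|_\infty\le\delta\}.$$
This set has volume at least $\delta^d$, and each of its points values every context within $\delta$ of the true valuation.

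**Statement 1** (Grünbaum's inequality; see Lovász & Vempala, 2007). *Under a log-concave probability density on $\mathbb R^d$, every half-space containing the centroid has probability at least $1/e$.*

**Statement 2.** *Let $S\subset\mathbb R^d$ be a convex body and $x\ne0$. A slab $\{u\le\langle x,\theta\rangle\le u+\delta\}$ contains at most a fraction $d\delta/\mathrm{width}(S,x)$ of the volume of $S$.*

*Proof.* Rescale so that $\|x\|_2=1$. Take a section of $S$ orthogonal to $x$, of area $A$. The body contains the two cones joining this section to its extreme points in the directions $\pm x$. Hence $\mathrm{Vol}(S)\ge A\cdot\mathrm{width}(S,x)/d$. Integrate this bound on $A$ over the slab. □

**Statement 3** (Kleinberg & Leighton, 2003). *If a myopic buyer has one fixed valuation drawn uniformly from $[0,1]$, every randomized pricing algorithm has expected regret $\Omega(\log\log T)$.*

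Both lower bounds use the following family. Group the coordinates into $n:=\lfloor d/2\rfloor$ pairs, called *blocks*. For $b_i\in[-\frac14,\frac14]$ and $z\in[-1,1]$, put
$$(\theta^*_{2i-1},\theta^*_{2i}):=(\tfrac34+b_i,\ \tfrac34-b_i),\qquad x^i(z):=\tfrac{1+z}2e_{2i-1}+\tfrac{1-z}2e_{2i}.$$
A leftover coordinate is set to $0$. Then
$$\langle x^i(z),\theta^*\rangle=\tfrac34+zb_i\ \ge\ \tfrac12.\tag{1}$$
Thus a lost sale costs at least $1/2$, however little the valuation depends on $b_i$.

## 5. Localization of the buyer valuation

A *lie* is an acceptance with $v_t<p_t$ or a rejection with $v_t>p_t$. Its *size* is $|v_t-p_t|$. Other decisions are *truthful*. A *penalization round* has price $2/(1-\gamma)$. This exceeds the discounted value of all remaining goods, so the buyer rejects it.

**Proposition 1.** *Suppose that a rejection in round $t$ is followed by $r-1$ penalization rounds. If the buyer rejects, then $v_t\le p_t+\gamma^r/(1-\gamma)$, whatever his belief.*

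*Proof.* Accepting now and never buying again yields $v_t-p_t$. Rejecting yields nothing before round $t+r$, and hence at most $\gamma^r/(1-\gamma)$. □

**Proposition 2.** *Let $\mathcal A$ be deterministic with prices in $[0,1]$, and let $D$ have influence at most $\varepsilon$. Suppose that $\mathcal A$ does not use $a_t$ in setting the next $h$ prices. Then a lie in round $t$ has size at most $(\gamma^h+4\varepsilon)/(1-\gamma)$. If $\mathcal A$ never uses $a_t$, the term $\gamma^h$ can be dropped.*

*Proof.* Fix an optimal pure continuation after the lie. Its decisions are functions of the contexts observed so far. Consider the alternative that is truthful in round $t$, applies the same functions for $h$ rounds, and then rejects everything. It gains $|v_t-p_t|$ in round $t$.

Under both strategies, the discounted surplus of the next $h$ rounds is the same function of the contexts, bounded in absolute value by $1/(1-\gamma)$. The two laws of the contexts are within total variation distance $2\varepsilon$. So the two expectations differ by at most $4\varepsilon/(1-\gamma)$. The remaining rounds are worth at most $\gamma^h/(1-\gamma)$. Optimality of the lie now gives the bound. For the last claim, copy the continuation until round $T$. □

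## 6. Algorithms

Both algorithms are deterministic, and their bounds hold for every realized context sequence. Here and in Section 7, parameters are local to each subsection.

### 6.1. Arbitrary influence

Set $\kappa:=\ln\frac e{e-1}$, $\ r:=\lceil\log_{1/\gamma}\frac T{1-\gamma}\rceil$ and $\lambda:=\kappa/r$. A round is *regular* if it is not a penalization round.

> **Algorithm 1.** Start with $S:=[0,1]^d$ and $X:=0\in\mathbb R^d$. In each regular round $t$:
> 1. Set $X:=X+x_t$. Let $\mu_t$ be the probability density on $S$ proportional to $e^{\lambda\langle X,\theta\rangle}$.
> 2. Compute $q_t:=\mathbb E_{\theta\sim\mu_t}\langle x_t,\theta\rangle$ and offer $p_t:=\max\{0,\,q_t-2/T\}$.
> 3. If $p_t>0$ and the buyer rejects, cut $S:=S\cap\{\langle x_t,\theta\rangle\le q_t\}$ and run $r-1$ penalization rounds.

An acceptance never removes a point from $S$, so it does not have to be truthful. Overpayment can cause additional cuts, but $\lambda$ is chosen so that the extra revenue pays for them.

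**Lemma 1.** *For every $\theta^*$ and every belief, the regret of Algorithm 1 is at most $2.2\,dr\ln T+3$.*

*Proof.* Let $N$ be the number of cuts, and let $\Sigma$ be the sum of $v_t-q_t$ over regular rounds. A regular round without a cut has revenue $p_t\ge q_t-2/T$. A cut together with its penalization rounds has regret at most $(v_t-q_t)+r$. Hence
$$\text{regret}\le\Sigma+rN+2.\tag{2}$$

Track the weight
$$f(\theta):=\mathbf 1_S(\theta)\exp\Big(\lambda\sum_s\big(\langle x_s,\theta\rangle-q_s\big)\Big),$$
where $s$ ranges over completed regular rounds. Initially $\int f=1$. Round $t$ first replaces $f$ by $\tilde f:=fe^{\lambda(\langle x_t,\theta\rangle-q_t)}$, which is proportional to $\mu_t$. By Jensen's inequality,
$$\frac{\int f}{\int\tilde f}=\mathbb E_{\mu_t}e^{-\lambda(\langle x_t,\theta\rangle-q_t)}\ge1.$$
If a cut follows, then $x_t\neq0$ and the cut passes through the centroid of the log-concave density $\mu_t$. By Statement 1, it multiplies the integral by at most $1-1/e=e^{-\kappa}$. So at the end $\int f\le e^{-\kappa N}$.

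At each cut, Proposition 1 gives $v_t\le p_t+1/T=q_t-1/T$. Thus $B(1/T)\subseteq S$ throughout. The final weight on $B(1/T)$ is at least $e^{\lambda(\Sigma-1)}$, so
$$T^{-d}e^{\lambda(\Sigma-1)}\le e^{-\kappa N}.$$
This rearranges to $\Sigma+rN\le1+dr\ln T/\kappa$. Substitute into (2) and use $1/\kappa<2.2$. □

### 6.2. Small influence

Fix $\alpha>1$, and set $\beta:=\min\{\frac14,\frac{\alpha-1}2\}$ and $M:=\lceil\log_2\log_2T\rceil$. Let $w_0:=1$, and for $1\le k\le M$ let
$$w_k:=\max\{2^{-2^k},1/T\},\quad\eta_k:=\frac{w_k^\beta}2,\quad\delta_k:=\frac{\eta_kw_k}{4d},\quad h_k:=\Big\lceil\log_{1/\gamma}\frac2{(1-\gamma)\delta_k}\Big\rceil.$$
Note that $w_M=1/T$ and $w_{k-1}\le2\sqrt{w_k}$.

> **Algorithm 2.** Start with $S_0=\dots=S_M:=[0,1]^d$. In each round $t$:
> 1. Let the *level* $k$ be the least index in $\{1,\dots,M\}$ with $\mathrm{width}(S_k,x_t)>w_k$, or $M+1$ if there is none. Put $\underline p_t:=\min_{\theta\in S_{k-1}}\langle x_t,\theta\rangle$.
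> 2. If $k=M+1$ or a query of level $k$ is pending, offer $\max\{0,\underline p_t-1/T\}$ and ignore the answer.
> 3. Otherwise make a *query*. Choose $q_t$ so that $\{\langle x_t,\theta\rangle\le q_t\}$ holds a fraction $\eta_k$ of the volume of $S_k$, and offer $\max\{q_t,\underline p_t-2\delta_k\}$.
> 4. This query is pending until the end of round $t+h_k$. At that time, intersect $S_k$ with $\{\langle x_t,\theta\rangle\ge q_t-2\delta_k\}$ if $a_t=1$, and with $\{\langle x_t,\theta\rangle\le q_t+2\delta_k\}$ if $a_t=0$.

**Lemma 2.** *If $D$ has influence at most $T^{-\alpha}$, the regret of Algorithm 2 is $O(\log\log T)$, with a constant depending on $d,\gamma,\alpha$.*

*Proof.* We have $\delta_k\ge T^{-1-\beta}/(8d)$ and $1+\beta<\alpha$. So for large $T$, Proposition 2 bounds lies by $\delta_k$ in queries of level $k$, and by less than $1/T$ in rounds that are not queries.

We show by induction that $B(\delta_k)\subseteq S_k$ for all $k\ge1$. While this holds, a round of level $k$ satisfies $\underline p_t\le v_t\le\underline p_t+w_{k-1}$. An accepted query gives $v_t\ge q_t-\delta_k$. A rejected query gives $p_t\ge v_t-\delta_k>\underline p_t-2\delta_k$, so $p_t=q_t$ and $v_t\le q_t+\delta_k$. In both cases the update keeps $B(\delta_k)$.

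It follows that positive prices in step 2 are accepted. Every round of level $k$, except a rejected query, therefore has regret at most $2w_{k-1}$. In particular, level $M+1$ costs at most $2$ in total.

Fix $k\le M$. By Statement 2, the margin $2\delta_k$ in an update contains at most a fraction $\eta_k/2$ of $S_k$. An accepted query thus multiplies the volume by at most $1-\eta_k/2$. A rejected query multiplies it by at most $3\eta_k/2\le\min\{w_k^\beta,1-\eta_k/2\}$.

The volume stays at least $\delta_k^d$, and both $\ln(1/\delta_k)$ and $h_k$ are $O(\ln(1/w_k))$. Hence level $k$ has $O(1)$ rejected queries and $O(w_k^{-\beta}\ln(1/w_k))$ queries in all. Each query accounts for at most $h_k+1$ rounds of that level. The level therefore costs
$$O(1)+O\big(w_k^{1/2-\beta}\ln^2(1/w_k)\big)=O(1).$$
Summing over the $M$ levels completes the proof. □

## 7. Lower bounds

### 7.1. A deterministic environment known to both parties

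Let $d,T\ge2$, and set
$$r:=\Big\lceil\frac{\ln T}{3\ln(1/\gamma)}\Big\rceil,\qquad K:=\Big\lceil\frac{\ln T}{3\ln(2/\gamma)}\Big\rceil.$$
The rule $E^*$ treats blocks $1,\dots,n$ in turn and spends $K$ *phases* on each. Its state consists of an interval $[m-w,m+w]$, a sign $\sigma$ and a slope $z$. Each block starts with the interval $[-\frac14,\frac14]$ and $\sigma=1$. Each phase starts with $z=\gamma^{r-1}$.

In block $i$, the rule shows $x^i(\sigma z)$ and computes the reference price
$$\pi:=\tfrac34+\sigma zm-(1-\gamma)zw.$$
It *prescribes* acceptance if the posted price is at most $\pi$, and rejection otherwise. If the buyer disobeys, all later contexts are $0$. If he obeys, the state changes as follows.

- After an acceptance, $\sigma$ becomes $-\sigma$.
- After a rejection with $z<1$, $z$ becomes $z/\gamma$.
- After a rejection with $z=1$, the phase ends. The interval shrinks to its part where $\sigma(b-m)\le-(1-\gamma)w$.

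After the last block, all contexts are $0$. A completed phase contains exactly $r$ rejections and multiplies $w$ by $\gamma/2$.

The change of sign repays a buyer who has overpaid, because a low value for one context means a high value for the next. The growth of $z$ carries a forgone surplus to the next round with interest $1/\gamma$. The rule gives up candidate values of $b_i$ only when $z$ can grow no further.

**Lemma 3.** *Let $\mathcal A$ be deterministic and $D=E=E^*$. There is a $\theta^*$ for which the buyer always obeys. For this $\theta^*$, his continuation surplus $U_t:=\sum_{s\ge t}\gamma^{s-t}a_s(v_s-p_s)$ is always nonnegative, and $U_t\ge\gamma(1-\gamma)z_tw_t$ at every prescribed acceptance.*

*Proof.* The obedient play is determined by $\mathcal A$ and does not depend on $\theta^*$. Let $\tau\le T$ be its last round with a nonzero context. For the block of round $\tau$, take $b_i:=m_\tau+\sigma_\tau w_\tau$ if $a_\tau=1$, and $b_i:=m_\tau-\sigma_\tau w_\tau$ if $a_\tau=0$. For each earlier block, take $b_i$ in the interval left by its last phase. For later blocks take $b_i:=0$. Each $b_i$ then lies in all intervals of its block.

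For a round $t\le\tau$ in block $i$, define
$$g_t:=v_t-\pi_t=z_t\big(\sigma_t(b_i-m_t)+(1-\gamma)w_t\big).$$
Compute $U_t$ along the obedient play, with $U_{\tau+1}=0$. We prove by backward induction that
$$U_t\ge\max\{g_t,0\},\tag{3}$$
together with the stated bound at acceptances.

*Round $\tau$.* An acceptance gives $U_\tau\ge g_\tau=(2-\gamma)z_\tau w_\tau$. A rejection gives $U_\tau=0>-\gamma z_\tau w_\tau=g_\tau$.

*An acceptance at $t<\tau$.* Since $p_t\le\pi_t$, we have $U_t\ge g_t+\gamma U_{t+1}\ge g_t$. Only the sign changes in the next round, so also
$$U_t\ge g_t+\gamma g_{t+1}=(1-\gamma)z_t\big(\sigma_t(b_i-m_t)+(1+\gamma)w_t\big)\ge\gamma(1-\gamma)z_tw_t.$$

*A rejection at $t<\tau$ with $z_t<1$.* Here $\gamma g_{t+1}=g_t$, so $U_t=\gamma U_{t+1}\ge\max\{g_t,0\}$.

*A rejection at $t<\tau$ with $z_t=1$.* The new interval contains $b_i$, which means $g_t\le0$. Also $U_t=\gamma U_{t+1}\ge0$.

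This proves (3). Now consider a first disobedience in round $t$. Rejecting against the prescription yields at most $0<U_t$ from that round on. Accepting against it yields at most $v_t-p_t<g_t\le U_t$. So obedience is strictly optimal in every round $t\le\tau$. □

**Corollary 1.** *Every deterministic algorithm satisfies*
$$\sup_{\theta^*}\mathtt{SReg}(\mathcal A,\theta^*,E^*,E^*)\ge\min\Big\{\frac{\lfloor d/2\rfloor\ln^2T}{18\ln(1/\gamma)\ln(2/\gamma)},\ \frac{\gamma(1-\gamma)^2}4T^{1/3}\Big\}.$$

*Proof.* Take $\theta^*$ from Lemma 3. Rounds after $\tau$ have zero regret. Since $a_t(v_t-p_t)=U_t-\gamma U_{t+1}$ and $U_1\ge0$, equation (1) shows that the regret is at least
$$\sum_{t\le\tau}\Big(\frac{1-a_t}2+(1-\gamma)U_t\Big).$$
If $\tau<T$, all phases were completed, and the sum is at least $nKr/2$. This gives the first term. If $\tau=T$, use $z_t\ge\gamma^{r-1}\ge T^{-1/3}$ and $w_t\ge\frac14(\gamma/2)^{K-1}\ge\frac14T^{-1/3}$. Each summand is then at least $\frac14\gamma(1-\gamma)^2T^{-2/3}$, which gives the second term. □

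### 7.2. Weak influence and randomized algorithms

Let $0\le\alpha<1$ and $\varepsilon:=T^{-\alpha}$, and fix any algorithm, possibly randomized. For large $T$, set $\beta:=(1-\alpha)/3$ and
$$r:=\Big\lfloor\frac{\beta\ln T}{\ln(1/\gamma)}\Big\rfloor,\quad K:=\Big\lfloor\frac{\beta\ln T}{\ln8}\Big\rfloor,\quad z:=\frac{\varepsilon\gamma^r}{16},\quad L:=\Big\lfloor\frac T{n(r+1)}\Big\rfloor.$$
Draw $b_1,\dots,b_n$ independently and uniformly from $[-\frac14,\frac14]$. The rules $E$ and $D$ below depend on this draw and on the algorithm.

**Probes.** The true rule $E$ treats the blocks in turn. In block $i$ it keeps an interval $J\ni b_i$, initially $[-\frac14,\frac14]$. A *probe* is a round with context $x^i(z)$. Once its price $p$ is posted, we define the following from the current $J$.

- The *pivot* is $b^0:=\inf J+|J|/4$.
- If $p\le\frac34+zb^0$, the *default* decision is acceptance and $\sigma:=-1$. Otherwise it is rejection and $\sigma:=1$.
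- A price for $x^i(\sigma)$ is *low* if it is at most $\frac34+\sigma b^0-|J|/8$.
- The set $G:=\{b\in J:\sigma(b-b^0)<-|J|/8\}$ has length at least $|J|/8$. A buyer with $b_i\in G$ values $x^i(\sigma)$ below every price that is not low.

Imagine that the buyer takes the default, that $x^i(\sigma)$ is then shown $r$ times, and that he rejects each time. The probe is *open* if the algorithm would offer a low price in these rounds with probability at least $1/2$. Otherwise it is *closed*.

**The true rule.** To *split* $J$ at a point is to keep the side containing $b_i$. An open probe leaves $J$ unchanged. After a closed probe, $E$ splits $J$ at the type indifferent to the price $p$, and at the endpoint of $G$ inside $J$.

If the probe was closed and $b_i\in G$, a *run* follows: $E$ shows $x^i(\sigma)$ until a low price is offered or $r$ rounds have passed. If a low price is offered, $E$ splits $J$ at the type indifferent to it.

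The rule then moves to the next probe. A block ends after $K$ closed probes or $L$ probes in all, whichever comes first. After the last block all contexts are $0$. By the choice of $L$, at least $r$ rounds remain after every probe.

**The belief.** Suppose that a history consistent with $E$ ends with the default decision in an open probe. Then, with probability $\varepsilon$, the rule $D$ shows $x^i(\sigma)$ for the next $r$ rounds regardless of play. In every other situation it shows $0$. This is well defined, because $E$ never follows an open probe with $x^i(\pm1)$.

**Lemma 4.** *The belief $D$ has influence at most $\varepsilon$. When the contexts follow $E$, the buyer takes the default in every open probe and is truthful in all other rounds.*

*Proof.* At an open probe, all future contexts under $D$ are $0$ with probability at least $1-\varepsilon$, whatever is played. At any other history they form a fixed sequence. This bounds the influence. In rounds of $E$ other than open probes, that sequence is zero, so the buyer is truthful.

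Consider an open probe. The non-default decision has continuation value $0$. If $\sigma(b_i-b^0)<0$, the default is strictly better already in the current round. Otherwise the default loses at most $z|b_i-b^0|\le\frac34z|J|$ in the current round, and a low price leaves the buyer a surplus of at least $|J|/8$. By waiting for the first low price and accepting it, he expects at least
$$\varepsilon\cdot\tfrac12\cdot\gamma^r\cdot|J|/8=z|J|.$$
So the default is again strictly better. □

**Corollary 2.** *For all large $T$, we have $R_{T^{-\alpha}}(T)\ge nrK/64$.*

*Proof.* Fix a block, and condition at each step on the history and the intervals so far. By Lemma 4, the buyer's decisions reveal nothing beyond the splits, apart from ties, which have probability zero. Hence $b_i$ remains uniform on $J$.

An open probe has conditional expected regret at least $z|J|/4$. Indeed, a rejection costs at least $1/2$, and for an acceptance the mean of $b_i$ exceeds the pivot by $|J|/4$.

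In a closed probe and its run the buyer is truthful, so every round has nonnegative regret. With probability at least $1/8$ we have $b_i\in G$, and then the truthful decision is the default. Given this, with probability at least $1/2$ no low price appears and $r$ sales are lost. So the conditional expected regret is at least $r/32$.

A split at most doubles the conditional expectation of $1/|J|$. Thus $2^{-s}/|J|$ is a supermartingale, where $s$ counts the splits so far. A block has at most $3K$ splits, so its final interval satisfies $\mathbb E[1/|J|]\le2\cdot8^K$. By Markov's inequality, with probability at least $1/2$ we have $|J|\ge8^{-K}/4$ throughout the block.

The block has either $K$ closed probes or at least $L-K$ open ones. Summing the nonnegative conditional bounds above, its expected regret is at least
$$\tfrac12\min\Big\{\frac{rK}{32},\ \frac{(L-K)\,z\,8^{-K}}{16}\Big\}.$$
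Since $z8^{-K}\ge T^{-\alpha-2\beta}/16=T^{\beta-1}/16$, the second term grows polynomially in $T$. For large $T$, the first term is therefore the minimum. Sum over the $n$ blocks and choose a draw whose regret is at least the average. □

## 8. Main result

**Theorem 1.** *Fix $d\ge2$, $\gamma\in(0,1)$ and $\alpha\ge0$.*

*(a) If $\alpha<1$, then for all large $T$ and an absolute constant $c>0$,*
$$c(1-\alpha)^2\,\frac{d\ln^2T}{\ln(1/\gamma)}\ \le\ R_{T^{-\alpha}}(T)\ \le\ \frac{3d\ln^2T}{\ln(1/\gamma)}.$$
*The case $\alpha=0$ is that of unrestricted beliefs.*

*(b) If $\alpha>1$, then $R_{T^{-\alpha}}(T)=\Theta(\log\log T)$.*

*Proof.* Part (a) follows from Lemma 1 and Corollary 2. The upper bound in (b) is Lemma 2. For the lower bound in (b), let $E$ always show $e_1$ and let $D$ always show $0$. This belief has influence $0$ and makes the buyer truthful, so Statement 3 applies. □

**Theorem 2.** *Let $d\ge2$, $\gamma\in[\frac12,1)$ and $T\ge(d/(1-\gamma))^{12}$. The deterministic rule $E^*$, which depends only on $d,\gamma,T$, satisfies*
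$$\inf_{\mathcal A\text{ deterministic}}\ \sup_{\theta^*}\ \mathtt{SReg}(\mathcal A,\theta^*,E^*,E^*)=\Theta\Big(\frac{d\ln^2T}{1-\gamma}\Big)$$
*with absolute constants. Algorithm 1 achieves the upper bound for all $D$ and $E$ simultaneously.*

*Proof.* In this range $1-\gamma\le\ln(1/\gamma)\le2(1-\gamma)$ and $1/(1-\gamma)\le T$, so Lemma 1 gives the upper bound. The first term in Corollary 1 has the required order. For the second, $(1-\gamma)^3/d\ge T^{-1/4}$ implies
$$(1-\gamma)^2T^{1/3}\ge\frac{d\,T^{1/12}}{1-\gamma}=\Omega\Big(\frac{d\ln^2T}{1-\gamma}\Big).\qquad\square$$

## 9. Discussion

**Unit contexts:** Zhiyanov & Drutsa (2020) use Euclidean unit contexts with nonnegative valuations. Lemma 1 needs only $\|x\|_1\le1$ and valuations in $[0,1]$, so it applies after scaling by $1/\sqrt d$. This reduces their factor $d^3$ to $d^{3/2}$ while allowing a larger class of beliefs.

The $\Omega(\log^2T)$ bounds also transfer when $d\ge3$. Replace $0$ by a spare basis vector of value $0$. Replace $x^i(z)$ by the nonnegative unit vector of block $i$ whose first coordinate exceeds its second by $z$. Its value is $\frac34\sqrt{2-z^2}+zb_i$, so only the known constant in the price thresholds changes.

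**Reaction to purchases only:** The rule $E^*$ observes prices. For a fixed deterministic algorithm, prices are functions of the contexts and decisions. So each such algorithm suffers the same regret under a deterministic rule that observes only purchases.

**What remains open:** We do not settle the critical case $\alpha=1$. The lower bound for weak influence and randomized algorithms uses $D\ne E$, as the worst-case criterion permits. With correct beliefs, we prove it only for deterministic algorithms and unrestricted influence. Both constructions use a worthless good, and we do not know whether this is necessary.

## 10. Conclusion

When a strategic buyer's decisions can change the goods he is offered, the minimax regret of linear contextual pricing is $\Theta(d\log^2T/\log(1/\gamma))$. The $\log^2T$ rate of bisection with penalization is therefore optimal in this setting, and it can be reached without penalizing acceptances. The rate persists for influence $T^{-\alpha}$ with any $\alpha<1$ and drops to $\log\log T$ for any $\alpha>1$.
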